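# The Describing Function of an Oscillator Population

Claude

*Autonomous unpublished manuscript*

## – A Nonlinear Nyquist Criterion for Dynamically Coupled Oscillators –

**Abstract.** A population of sinusoidally responding phase oscillators is a nonlinear input–output system. We prove that, started from uniform phases, it obeys every disc or half-plane bound obeyed by its linear susceptibility, for bounded inputs of any amplitude and waveform. This requires either phase noise or a frequency law with integrable characteristic function. With noise of any fixed strength, the bounds extend to infinite-time averages in networks of Stuart–Landau oscillators with self-averaging dynamical interactions, from all initial phases. Here the limit of large size and weak coupling is taken after the limit of long time. A circle criterion for the absence of synchronization follows. For Gaussian frequencies we locate the onset exactly at every phase lag: the mean square order parameter vanishes up to and including the linear threshold, and is of the order of the excess coupling just above it. Without noise, we prove the vanishing for networks at lags up to about 55 degrees, and at all lags for infinite populations with bounded initial phase densities. The results apply to an interneuron model with quenched random time constants.

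---

Whether a large network of oscillators sustains a collective rhythm is usually decided by a linear calculation. One perturbs the incoherent state, replaces each interaction by its frequency response, and looks for a growing mode. This leaves open the possibility of periodic or chaotic collective motion of large amplitude below the predicted threshold. It also says little about a finite network observed for an unlimited time.

Aonishi and Okada [1] studied dynamically coupled oscillators (DCOs), in which every connection is itself a nonlinear dynamical system. A formal expansion reduced each connection to its describing function. They then obtained the phase boundary of an inhibitory network with Gaussian frequencies from the Sakaguchi–Kuramoto theory [2], which presupposes one uniformly rotating cluster. Their simulations indicated that quenched random time constants average out.

The linear stability of incoherence is well understood and can be read from a Nyquist diagram [3,4]. Local nonlinear stability has been proved for the infinite Kuramoto population [5–8]. The closest global result is due to Dietert [7]. It covers couplings below $2/\int_0^\infty|\hat g|$, where $\hat g$ is the characteristic function of the frequencies. For Gaussian frequencies this is the exact threshold at zero phase lag, but it lies strictly below the threshold at every other lag. The gap matters, because with a lag even a unimodal frequency law can allow synchronized states to coexist with stable incoherence [9]. The Ott–Antonsen ansatz [10] gives no finite-dimensional reduction in the Gaussian case.

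In this paper we apply the idea of a describing function to the population itself. We show that its response to an arbitrary input is obtained by evaluating the linear susceptibility at a self-adjoint operator built from that input. Its effective complex gain therefore never leaves the convex hull of its Nyquist curve. This makes the sector method of control engineering [11] available with no loss from the nonlinearity.

The first half of the paper proves this representation (Theorem 1) and transfers it to finite DCO networks over infinite times (Theorem 2). The second half treats the interneuron network with Gaussian frequencies (Theorem 3), and ends with quenched disorder.

We begin with one population driven by a measurable complex input $h$, with $|h|\le H$. An oscillator of natural frequency $\omega$ obeys

$$d\phi=\big[\omega+\operatorname{Im}(h(t)e^{-i\phi})\big]dt+\sqrt{2D}\,dB,\tag{1}$$

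where $B$ is a Brownian motion and $D\ge0$. The frequencies have a probability law $g$, and $\hat g(\xi)=\int e^{i\omega\xi}g(d\omega)$. **Throughout, we assume that $D>0$ or that $\hat g$ is integrable.** The linear response kernel and the susceptibility are

$$K(\xi)=\tfrac12\hat g(\xi)e^{-D\xi}\quad(\xi\ge0),\qquad \chi(\lambda)=\int_0^\infty K(\xi)e^{-\lambda\xi}d\xi=\frac12\int\frac{g(d\omega)}{\lambda+D-i\omega},$$

for $\operatorname{Re}\lambda>0$. The function $\chi$ extends continuously to the imaginary axis and vanishes at infinity. We call $\Gamma=\{\chi(i\nu):\nu\in\mathbb R\}\cup\{0\}$ the *Nyquist curve*.

Let $\phi(0)$ be uniform on the circle, and put $z_n(t,\omega)=\mathbb E\,e^{in\phi(t)}$. The output of the population is

$$M[h](t)=\int z_1(t,\omega)\,g(d\omega).$$

We write $M_{t_0}[h]$ when the population starts at time $t_0$. On $[0,T]$ we use $\langle u,v\rangle=\int_0^T\bar uv\,dt$ and its norm.

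**Theorem 1.** *For every input $h$ on $[0,T]$ there is a positive measure $\mu$ on $\mathbb R$, independent of $g$, such that*

$$\|h\|^2=\int d\mu,\qquad \langle h,M[h]\rangle=\int\chi(i\nu)\,d\mu,\qquad \|M[h]\|^2\le\int|\chi(i\nu)|^2d\mu.\tag{2}$$

*Let $D_1=D$ if $D>0$, and $D_1=1$ if $D=0$. For each real $\nu_0$ there is a constant $C=C(H,D,\nu_0)$ such that*

$$\int_0^T|h|^4dt\le C\int\min\{1,(\nu-\nu_0)^2\}\,d\mu+C\Big(\int_0^Te^{-D_1(T-t)}|h|\,dt\Big)^2.\tag{3}$$

For a linear filter, $\mu$ would be the power spectrum of $h$. Thus the nonlinearity redistributes the spectrum, and by (3) a strong input necessarily broadens it.

*Proof.* Itô's formula gives, for $n\ge1$,

$$\dot z_n=(in\omega-Dn^2)z_n+\frac n2\,(hz_{n-1}-\bar hz_{n+1}),\qquad z_0=1,\quad z_n(0)=0.\tag{4}$$

After division by $n$, the coupling between harmonics is skew-Hermitian, as observed in [7]. We use this on the space of whole trajectories, $\mathcal H=\bigoplus_{n\ge1}L^2(0,T)$. Define

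$$(\mathcal Lu)_n=\frac1n\dot u_n+D(n-1)u_n+\frac12(\bar hu_{n+1}-hu_{n-1}),\qquad u_0=0,\quad u_n(0)=0.$$

The first two terms, on their natural domain, are minus the generator of the contraction semigroup $u_n(t)\mapsto e^{-D(n-1)\xi}u_n(t-\xi/n)$. Here functions are extended by zero to negative times. The last term is bounded and skew-adjoint. Hence $-\mathcal L$ also generates a contraction semigroup.

For a fixed noise path, the circle diffeomorphism $\phi(0)\mapsto\phi(t)$ has derivative at least $e^{-HT}$. The density of $\phi(t)$ is therefore at most $e^{HT}/2\pi$. By Parseval's identity, $z=(z_n)_{n\ge1}$ satisfies $\|z\|^2\le Te^{HT}$. Equation (4) now shows that $z$ is in the domain of $\mathcal L$ and that

$$(\mathcal L+D-i\omega)z=\tfrac12f,\qquad f=(h,0,0,\dots).$$

For $\delta>0$ put $z^\delta=\frac12(\mathcal L+D+\delta-i\omega)^{-1}f$. Then $v=z-z^\delta$ solves $(\mathcal L+D+\delta-i\omega)v=\delta z$. Pairing with $v$ over $[0,t]$ gives

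$$\tfrac12|v_1(t)|^2+\delta\|v\|_{[0,t]}^2\le\delta\|v\|_{[0,t]}\|z\|.$$

So $|v_1(t)|^2\le\delta\|z\|^2/2$, and $z_1^\delta\to z_1$ uniformly in $t$ and $\omega$.

By the dilation theorem of Sz.-Nagy [12], a strongly continuous contraction semigroup on a Hilbert space is the compression of a unitary group. That is, there is a self-adjoint operator $\Lambda$ on a larger Hilbert space with $e^{-\xi\mathcal L}=Pe^{-i\xi\Lambda}|_{\mathcal H}$ for $\xi\ge0$, where $P$ is the orthogonal projection onto $\mathcal H$. Taking Laplace transforms,

$$(\mathcal L+\lambda)^{-1}f=P(i\Lambda+\lambda)^{-1}f\qquad(\operatorname{Re}\lambda>0).$$

Hence $\int z^\delta g(d\omega)=P\chi(i\Lambda+\delta)f$. Letting $\delta\to0$, we obtain

$$M[h]=\big(P\chi(i\Lambda)f\big)_1.$$

Let $\mu$ be the spectral measure of $\Lambda$ at $f$. All of (2) follows.

To prove (3), let $u=\frac12(\mathcal L+D_1-i\nu_0)^{-1}f$. We claim that $|u_n|\le1$. If $D>0$, then $u=z(\cdot,\nu_0)$. If $D=0$, substitution shows that $u_n=\zeta^n$, as in [10], where

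$$\dot\zeta=(i\nu_0-1)\zeta+\tfrac12(h-\bar h\zeta^2),\qquad\zeta(0)=0.$$

This solution stays in the open unit disc, because the vector field points inward on its boundary.

The vector $e=2D_1u-f$ satisfies

$$\|e\|^2\le\int\frac{(\nu-\nu_0)^2}{D_1^2+(\nu-\nu_0)^2}\,d\mu.$$

The first two components of $u$ obey

$$\dot u_1=-(D_1-i\nu_0)u_1+\tfrac12(h-\bar hu_2),\qquad \dot u_2=-2(D_1+D-i\nu_0)u_2+hu_1-\bar hu_3.$$

Here $h=2D_1u_1-e_1$, and $u_n=e_n/2D_1$ for $n\ge2$. In particular $|\dot u_1|\le C(|u_1|+|e_1|)$. Writing $|e|$ for the $\ell^2$ norm at time $t$, we find

$$\frac d{dt}\big(u_2\bar u_1^2\big)=2D_1|u_1|^4+O\big(|e||u_1|^2+|e|^2\big).$$

Integration and Young's inequality give $\int|u_1|^4\le C(\|e\|^2+|u_1(T)|^2)$. Finally, $|h|^4\le C(|u_1|^4+|e_1|^2)$ and $|u_1(T)|\le\int_0^Te^{-D_1(T-t)}|h|\,dt$. This proves (3). ∎

For $D=0$, the first identity in (2) is a form of the nonlinear Plancherel identity of scattering theory [13]. We next record how the response depends on the initial phases, and how close it is to being linear. Put $X_u(t)=\sup_{t'\le t}e^{-D(t-t')/4}|u(t')|$.

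**Lemma 1.** *Fix a deterministic input with $|h|\le H$.*

*(a) If $D>0$, changing the law of $\phi(0)$ changes $\mathbb Ee^{i\phi(t)}$ by at most $Ce^{-\gamma t}$, where $C$ and $\gamma>0$ depend only on $D$ and $H$. In particular, $M_{-\infty}[h]=\lim_{t_0\to-\infty}M_{t_0}[h]$ exists for inputs defined on $\mathbb R$.*

*(b) If $D=0$ and $\operatorname{Re}b\ge0$, every solution of (1) satisfies $\operatorname{Re}\big(\bar b\langle h,e^{i\phi}-z_1\rangle\big)\le5|b|$. If $\phi(0)$ has a bounded density, then $|\mathbb E\langle h,e^{i\phi}-z_1\rangle|$ is at most a constant depending only on that bound.*

*(c) If $D>0$, then $|M_{-\infty}[h]-K*h|\le C(D)\,X_h^3$.*

*Proof.* (a) Drive two copies with independent noises until they meet modulo $2\pi$, and with the same noise afterwards. Their difference has drift at most $2H$ in absolute value, whatever $\omega$ is. In each unit of time they therefore meet with conditional probability at least $\mathbb P(2\sqrt D\,B(1)>2\pi+2H)$.

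(b) We use the Möbius structure of (1) [14]. We have $e^{i\phi}=u_+/u_-$, where

$$\dot u_+=i\omega u_++\tfrac12hu_-,\qquad \dot u_-=\tfrac12\bar hu_+,\qquad u_-(0)=1.$$

The quantity $|u_-|^2-|u_+|^2$ is conserved, so $u_-$ never vanishes when $|u_+(0)|\le1$. Being affine in $u_+(0)$, it has the form $u_-^0(t)\,[1+\varrho(t)u_+(0)]$ with $|\varrho|<1$. Thus

$$\langle h,e^{i\phi}\rangle=2\log u_-^0(T)+2\log\big(1+\varrho(T)e^{i\phi(0)}\big),$$

with the principal branch in the last term. That term has mean zero for uniform $\phi(0)$, so it equals $\langle h,e^{i\phi}-z_1\rangle$. Its real part is at most $\log4$, and its imaginary part lies in $[-\pi,\pi]$. Its $L^1$ norm in $\phi(0)$ is bounded uniformly in $\varrho$.

(c) Apply variation of constants to (4), using $|z_n|\le1$. This gives $|z_1|,|z_3|\le CX_h$, and then $|z_2|\le CX_h^2$. The term $\bar hz_2$ in the equation for $z_1$ thus contributes at most $CX_h^3$. The integrals converge uniformly in the starting time because $3D/4<D$. ∎

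We now consider a network of $N$ Stuart–Landau oscillators with dynamical interactions. In slow time, which is $\epsilon$ times the time used in [1], it reads

$$dw_j=\Big[\frac{1-|w_j|^2+i\Omega}{\epsilon}\,w_j+i\omega_jw_j+\sum_kW_{jk}s_{jk}+y(t)e^{i\Omega t/\epsilon}\Big]dt+i\sqrt{2D}\,w_j\circ dB_j.\tag{5}$$

Here $\Omega>0$, the $B_j$ are independent, and $s_{jk}$ is the output of a dynamical system driven by $w_k$. The common term $y$ is any nonanticipating process. It can represent a stimulus, or a collective interaction too slow to be replaced by a describing function. The model of [1] has $W_{jk}=1/N$, $y=0$ and $D=0$.

We take a sequence of such networks with the following properties.

**(A1)** The weights $W_{jk}$ are nonnegative, with row and column sums at most $1$. The quantities $s_{jk}$ and $y$ are bounded independently of $N$. Initially $\frac12\le|w_j|\le2$, and the phases are arbitrary.

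**(A2)** Each interaction is entrained by a periodic input. Precisely, there are uniformly bounded measurable $2\pi$-periodic functions $S_{jk}$ with the following property. For every $\eta>0$ there are $L,\delta>0$, independent of $j,k,N$ and the solution, such that for $t\ge\epsilon L$ and real $\vartheta$,

$$\sup_{t-\epsilon L\le t'\le t}|w_k(t')-e^{i(\Omega t'/\epsilon+\vartheta)}|\le\delta\quad\Longrightarrow\quad|s_{jk}(t)-S_{jk}(\Omega t/\epsilon+\vartheta)|\le\eta.$$

The describing function is $J_{jk}=\frac1{2\pi}\int_0^{2\pi}S_{jk}(\vartheta)e^{-i\vartheta}d\vartheta$.

**(A3)** As $N\to\infty$, we have $\epsilon\to0$, at any rate. The empirical law of the $\omega_j$ converges weakly to $g$. For some $J\in\mathbb C$, the matrix $(W_{jk}J_{jk}-J/N)_{jk}$ tends to zero in Euclidean operator norm.

Write $w_j=\rho_je^{i(\Omega t/\epsilon+\phi_j)}$. The order parameter and the common input are

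$$m=\frac1N\sum_je^{i\phi_j},\qquad h=Jm+y,$$

and $H$ denotes a bound for $|h|$. For an arbitrary sequence of solutions, one for each $N$, define the long-run mean

$$[\Phi]^+=\limsup_{N\to\infty}\ \limsup_{T\to\infty}\ \frac1T\,\mathbb E\int_0^T\Phi\,dt.$$

Define $[\Phi]^-$ in the same way with lower limits. Time tends to infinity first.

**Lemma 2.** *Assume (A1)–(A3), and fix $T,\eta>0$. For all large $N$, uniformly over solutions and over $t_0\ge1$, the following hold on the window $[t_0,t_0+T]$.*

*(a) If $D>0$, then with probability at least $1-e^{-\kappa N}$,*

$$|m(t)-M_{t_0}[h](t)|\le Ce^{-\gamma(t-t_0)}+\eta$$

*throughout the window. Here $C,\gamma$ are as in Lemma 1, and $\kappa=\kappa(T,\eta)>0$.*

*(b) If $D=0$ and $\operatorname{Re}b\ge0$, then $\operatorname{Re}\big(\bar b\langle h,m-M_{t_0}[h]\rangle\big)\le6|b|$.*

In this statement the deterministic map $M_{t_0}$ is evaluated at the realized path of $h$.

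*Proof.* Since $\dot\rho_j=\epsilon^{-1}\rho_j(1-\rho_j^2)+O(1)$, we have $\rho_j=1+O(\epsilon)$ for $t\ge1$. The phases obey

$$d\phi_j=\Big[\omega_j+\rho_j^{-1}\operatorname{Im}\Big(\big(\textstyle\sum_kW_{jk}s_{jk}e^{-i\Omega t/\epsilon}+y\big)e^{-i\phi_j}\Big)\Big]dt+\sqrt{2D}\,dB_j.\tag{6}$$

The inputs on the window that are bounded by $H$ form a compact set for the distance $\sup_t|\int_{t_0}^t(h-\tilde h)|$. Convergence in this distance implies pathwise uniform convergence in (1), by Gronwall's inequality. So $M_{t_0}$ is uniformly continuous from this set into the continuous functions, and its image is equicontinuous.

Fix a small $\eta_1$, and take $L$ and $\delta\le\eta_1$ from (A2) with $\eta_1$ in place of $\eta$. Divide the window into cells of length $\Delta\le\eta_1$. Call $j$ *quiet* in a cell if $\phi_j$ stays within $\delta/2$ of its value at the left end.

The drift in (6) is at most $|\omega_j|+C$, and the empirical laws of the $\omega_j$ are tight. For small $\Delta$, Hoeffding's inequality applied to the independent noises therefore gives the following. Outside an event of exponentially small probability, each cell has at most $\eta_1N$ indices that are not quiet. Then $m$ varies by $O(\eta_1)$ in a cell. Decreasing $\Delta$ if needed, the same holds for every output of $M_{t_0}$.

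If $j$ and $k$ are quiet in a cell $I$, then for large $N$, (A2) gives

$$\int_I\rho_j^{-1}s_{jk}e^{-i\Omega t/\epsilon}e^{-i\phi_j}dt=\Delta\big[J_{jk}e^{i(\phi_k-\phi_j)}+O(\eta_1)\big],$$

with the phases on the right taken at the left end of $I$. The other pairs have total weight at most $2\eta_1N$. By (A3), the mean over $j$ of $|\sum_kW_{jk}J_{jk}e^{i\phi_k}-Jm|$ tends to zero, uniformly in the phases. Hence $\phi_j$ satisfies the integrated form of (1), with input $h$, up to an error $r_j(t)$ such that

$$\frac1N\sum_j\sup_t|r_j(t)|\le C_T\eta_1.\tag{7}$$

Choose a finite set of deterministic inputs such that every $h$ is within distance $\eta_1\Delta$ of some member $\tilde h$ with $\sup|M_{t_0}[h]-M_{t_0}[\tilde h]|\le\eta_1$. Freezing the quiet phases in each cell shows that (7) survives the replacement of $h$ by $\tilde h$. Let $\tilde\phi_j$ solve (1) with input $\tilde h$ and with the frequency, noise and phase at time $t_0$ of oscillator $j$. Gronwall's inequality gives

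$$\frac1N\sum_j\sup_t|\phi_j-\tilde\phi_j|\le C_T\eta_1.$$

Suppose $D>0$. For each fixed member $\tilde h$, the $\tilde\phi_j$ are independent given the past up to $t_0$. Apply Hoeffding's inequality at the finitely many cell ends and for the finitely many members. Lemma 1(a) replaces the conditional mean of $e^{i\tilde\phi_j}$ by $z_1(t,\omega_j)$, with error $Ce^{-\gamma(t-t_0)}$. Since $z_1$ is bounded and continuous in $\omega$, its mean over $j$ tends to $M_{t_0}[\tilde h]$. This proves (a) once $\eta_1$ is small.

Suppose $D=0$. Up to $C_T\eta_1$, we have $\langle h,m\rangle=N^{-1}\sum_j\langle\tilde h,e^{i\tilde\phi_j}\rangle$ and $\langle h,M_{t_0}[h]\rangle=\langle\tilde h,M_{t_0}[\tilde h]\rangle$. Lemma 1(b) and weak convergence prove (b). ∎

A disc or half-plane of gains is described by a quadratic form

$$q(h,m)=a|m|^2+\operatorname{Re}(\bar b\,\bar hm)-c|h|^2,\qquad a\ge0,\ b\in\mathbb C,\ c\in\mathbb R.$$

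**Theorem 2.** *Assume (A1)–(A3) and $D>0$. If $q(1,\chi(i\nu))\le0$ for all real $\nu$, then every sequence of solutions satisfies*

$$[q(h,m)]^+\le0.$$

*Conversely, if $q(1,\chi(i\nu))>0$ for some $\nu$, then $[q(h,m)]^->0$ when $y$ is chosen so that $h=pe^{i\nu t}$ with $p>0$ small. For $D=0$, the first assertion holds if $a=0$ and $\operatorname{Re}b\ge0$.*

*Proof.* On any window, Theorem 1 gives

$$\int q(h,M_{t_0}[h])\,dt\le\int q(1,\chi(i\nu))\,d\mu\le0.$$

Lemma 2 with $\eta=1/T$ then bounds $\mathbb E\int q(h,m)\,dt$ on a window of length $T$ by a constant $C$ independent of $T$, for all large $N$. Summing over consecutive windows gives $[q]^+\le C/T$, and $T$ is arbitrary. For the converse, Lemmas 1 and 2 give $[q]^-=p^2q(1,\chi(i\nu))+O(p^4)$. ∎

**Corollary.** *Assume (A1)–(A3) and $D>0$. Then $[|m|^2]^+=0$ in each of the following cases.*

*(i) We have $y=0$, $J\neq0$, and $1/J$ lies outside the convex hull of $\Gamma$.*

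*(ii) There is a disc $|J'-J_0|\le r$, containing the origin, such that $J'\chi(i\nu)\ne1$ for all $J'$ in the disc and all real $\nu$, and the feedback satisfies*

$$\int_0^T|h-J_0m|^2dt\le r^2\int_0^T|m|^2dt+\text{const}\qquad\text{for all }T.$$

*Proof.* (i) Choose $b,c$ with $\operatorname{Re}(\bar bx)\le c$ on $\Gamma$ and $\operatorname{Re}(\bar b/J)>c$. With $a=0$, the form $q$ is then a positive multiple of $|m|^2$.

(ii) The hypothesis gives $r|x|<|1-J_0x|$ on $\Gamma$. By compactness this holds with some $r'>r$ in place of $r$. Apply Theorem 2 to $q=r'^2|m|^2-|h-J_0m|^2$, for which $a=r'^2-|J_0|^2>0$. ∎

By Plancherel's theorem, case (ii) includes every delay and every stable linear multi-compartment filter whose frequency response lies in the disc. It also includes nonlinear and time-varying feedback. Thus, if incoherence is strictly linearly stable for all static gains in the disc, no interaction dynamics confined to that disc can sustain order. This is the complex Aizerman property, known for linear plants [15]. Here the plant is the nonlinear network.

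We turn to the interneuron model of [1]. Each connection is a threshold element followed by two first-order lags:

$$s_{jk}=-x_{jk}^{(1)},\qquad \epsilon\tau_{jk}^{(1)}\dot x_{jk}^{(1)}=-x_{jk}^{(1)}+x_{jk}^{(2)},\qquad \epsilon\tau_{jk}^{(2)}\dot x_{jk}^{(2)}=-x_{jk}^{(2)}+\frac{\Theta(\operatorname{Re}w_k-\cos\theta)}{\theta}.\tag{8}$$

Here $\Theta$ is the step function and $0<\theta<\pi$. We take the time constants in a fixed compact subset of $(0,\infty)$. We take the initial internal states in $[0,1/\theta]$, where they then remain.

Condition (A2) holds for this model. If $w_k$ is within $\delta$ of a uniform rotation, the pulses differ from the periodic ones on a fraction $O(\delta)$ of each period. The filter has a uniformly bounded, exponentially decaying impulse response, and it forgets its initial state exponentially. The describing function is

$$J_{jk}=-\frac{\sin\theta}{\pi\theta}\,\frac1{(1+i\Omega\tau_{jk}^{(1)})(1+i\Omega\tau_{jk}^{(2)})}.\tag{9}$$

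From now on $g$ is Gaussian, with mean $0$ and variance $\sigma^2>0$. The next lemma shows that taking the convex hull of $\Gamma$ then loses nothing.

**Lemma 3.** *For every $D\ge0$, the curve $\Gamma$ is a strictly convex Jordan curve in the closed right half-plane. It is tangent to the imaginary axis at $0$ and has nonzero curvature elsewhere. The function $\chi$ maps $\operatorname{Re}\lambda>0$ bijectively onto its interior.*

*Proof.* We have $\chi(\lambda)=F((\lambda+D)/\sigma)/2\sigma$, where $F(x)=\int_0^\infty e^{-x\xi-\xi^2/2}d\xi$. Integration by parts gives $F'=xF-1$, and hence $F'''=2F'+xF''$. It also gives $F'\sim-x^{-2}$ and $F''\sim2x^{-3}$ at infinity in $\operatorname{Re}x\ge0$.

Put $Q(\nu)=\operatorname{Re}(F''\overline{F'})(i\nu)$. The equation for $F'''$ gives $Q'=-\nu Q$, so

$$Q(\nu)=-\sqrt{\pi/2}\,e^{-\nu^2/2}<0.$$

Thus $F'(i\nu)\ne0$, and its argument strictly decreases, with derivative $\operatorname{Re}(F''/F')$. Moreover $\operatorname{Im}F'(i\nu)=\nu\sqrt{\pi/2}\,e^{-\nu^2/2}$ vanishes only at $\nu=0$, where $F'=-1$. The total change of argument is therefore $-2\pi$.

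The argument principle on large half-discs now shows that $F'$ has no zero in the right half-plane. By the maximum principle, $\operatorname{Re}(F''/F')<0$ there. So along each line $\operatorname{Re}x=D/\sigma$ the tangent $iF'$ turns strictly monotonically. By the asymptotics of $F'$, it turns through $2\pi$ in total and is vertical at both ends. A closed curve with these properties is a strictly convex Jordan curve. The definition of $\chi$ gives $\operatorname{Re}\chi\ge0$, and the argument principle gives the last assertion. ∎

Write $J=Ae^{i\psi}$, with $A>0$ and $|\psi|\le\pi$. For $|\psi|<\pi/2$, Lemma 3 gives unique numbers $A_c>0$ and $\nu_0$ such that

$$A_ce^{i\psi}\chi(i\nu_0)=1.\tag{10}$$

For $|\psi|\ge\pi/2$ we set $A_c=\infty$. The characteristic equation $J\chi(\lambda)=1$ has a root with $\operatorname{Re}\lambda>0$ exactly when $A>A_c$, so $A_c$ is the linear threshold. For $D=0$ and $x=\nu_0/\sigma$, Eq. (10) reads

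$$\tan\psi=\sqrt{2/\pi}\int_0^xe^{u^2/2}du,\qquad A_c=\sqrt{8/\pi}\;\sigma\,e^{x^2/2}\cos\psi.$$

Let $\psi_*$ be the argument of the highest point of $\Gamma$ for $D=0$. Numerically $\psi_*\approx55^\circ$.

**Theorem 3.** *Let $g$ be Gaussian, and fix $\sigma$, $\psi$ and $D$. In (a) and (b), assume (A1)–(A3) and $y=0$.*

*(a) Let $D>0$. If $A\le A_c$, then $[|m|^2]^+=0$. If $|\psi|<\pi/2$, there are $C,\delta_0>0$ such that, for $A_c<A<A_c+\delta_0$,*

$$C^{-1}(A-A_c)\le[|m|^2]^-\le[|m|^2]^+\le C(A-A_c).$$

*Both assertions hold for every sequence of solutions.*

*(b) Let $D=0$ and $|\psi|\le\psi_*$. Then $[|m|^2]^+\le C\max\{A-A_c,0\}$ for every sequence of solutions.*

*(c) Let $D=0$, let $\psi$ be arbitrary, and let $A\le A_c$. Consider the infinite population (1) with $h=Jm$ and $m=\int\mathbb Ee^{i\phi}g(d\omega)$. If the initial phase densities are bounded uniformly in $\omega$, then $m(t)\to0$.*

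*Proof. Step 1: the upper bounds.* If $|\psi|\ge\pi/2$, then $1/J$ lies outside the convex hull of $\Gamma$, and the Corollary gives (a). In case (c), the same separating line, with Theorem 1 and the second part of Lemma 1(b), gives $m\in L^2(0,\infty)$.

Let $|\psi|<\pi/2$. Since $|m|\le1$, we may assume $A\le2A_c$. The outer normal to $\Gamma$ at $\chi(i\nu_0)$ is $b=-\chi'(i\nu_0)$. Put $c=\operatorname{Re}(\bar b\chi(i\nu_0))$. Lemma 3 gives $c>0$ and

$$c-\operatorname{Re}(\bar b\chi(i\nu))\ge C^{-1}\min\{1,(\nu-\nu_0)^2\}.$$

If $h=Jm$, then $\operatorname{Re}(\bar b\langle h,m\rangle)=c(A_c/A)\|h\|^2$. Theorem 1 therefore gives, on any window $[t_0,t_1]$,

$$\frac1C\int|h|^4\le c\Big(1-\frac{A_c}A\Big)\|h\|^2+\operatorname{Re}\big(\bar b\langle h,m-M_{t_0}[h]\rangle\big)+\Big(\int e^{-D_1(t_1-t)}|h|\Big)^2.\tag{11}$$

For large $N$, Lemma 2 bounds the expectation of the last two terms from above by a constant independent of the window length. When $D=0$ this uses $\operatorname{Re}b\ge0$, which by convexity is equivalent to $|\psi|\le\psi_*$. Sum over windows, let their length grow, and use Jensen's inequality. This gives

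$$\big([|h|^2]^+\big)^2\le C\max\{1-A_c/A,\,0\}\,[|h|^2]^+,$$

which proves the upper bounds in (a) and (b).

In case (c), Eq. (11) and Lemma 1(b) give $m\in L^4(0,\infty)$. The function $m$ is uniformly continuous, since $|m(t)-m(t')|\le\int\min\{2,(|\omega|+A)|t-t'|\}\,g(d\omega)$. So $m\to0$ for both ranges of $\psi$.

It remains to prove the lower bound in (a). From here on $D>0$.

*Step 2: histories near the threshold are small.* Call a bounded function $h$ on $\mathbb R$ a *history with forcing $y$* if $h=JM_{-\infty}[h]+y$.

At $A=A_c$ the only unforced history is zero. Indeed, (11) and Lemma 1(a) give

$$\int_{-L}^L|h|^4\le C\int_{-L}^Le^{-\gamma(t+L)}|h|+C\Big(\int_{-L}^Le^{-D(L-t)}|h|\Big)^2.$$

The right side is bounded, so $h\in L^4(\mathbb R)$. By uniform continuity, $h\to0$ at $\pm\infty$. The right side then tends to zero as $L\to\infty$, and so $h=0$.

It follows that for each $\beta>0$ there is $\delta_0\in(0,\beta)$ with this property: if $|A-A_c|\le\delta_0$ and $|y|\le\delta_0$, every history satisfies $|h|\le\beta$. Otherwise, time translation and the equicontinuity of $M_{-\infty}[h]$ would produce a nonzero unforced history at $A_c$. The equation passes to this limit by Lemma 1(a) and the continuity of $M_{t_0}$.

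*Step 3: an amplitude equation.* By Lemma 3 applied with zero noise, $\chi$ is injective on $\operatorname{Re}\lambda>-D$. For $A$ near $A_c$, the equation $J\chi(\lambda)=1$ thus has exactly one root $\lambda_0$ there, and it is simple. At $A_c$ we have $\lambda_0=i\nu_0$ and

$$\operatorname{Re}\frac{d\lambda_0}{dA}=\frac{c}{A_c|b|^2}>0.$$

Take $A$ slightly above $A_c$, so that $\operatorname{Re}\lambda_0$ is comparable to $A-A_c$. Define

$$\ell(\xi)=J\int_\xi^\infty K(u)e^{-\lambda_0(u-\xi)}du\quad(\xi\ge0),\qquad \alpha=\ell*h,\qquad R=h-JK*h.$$

Since $\ell(0)=1$ and $\ell'=\lambda_0\ell-JK$, we have $\dot\alpha=\lambda_0\alpha+R$.

The map $h\mapsto\dot\alpha+D\alpha$ is the identity plus convolution with a kernel of Gaussian decay. Its transfer function $(\lambda+D)(1-J\chi(\lambda))/(\lambda-\lambda_0)$ has no zero in $\operatorname{Re}\lambda\ge-D/2$. By the Paley–Wiener theorem [16], such a map has an inverse that is the identity plus convolution with a kernel in $L^1(\mathbb R_+,e^{D\xi/2}d\xi)$. Inversion is continuous in this convolution algebra. Hence

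$$X_h\le C(X_R+X_\alpha),$$

uniformly for $A$ near $A_c$. Solving $\dot\alpha=\lambda_0\alpha+R$ backward in time gives $X_\alpha\le|\alpha|+CX_R$.

Now let $h$ be a history with $|y|\le\eta\le\delta_0$. Lemma 1(c) gives $R=y+O(X_h^3)$, so $X_R\le\eta+C\beta^2X_h$. For a small fixed $\beta$ these inequalities yield $X_h\le C(|\alpha|+\eta)$. Therefore

$$|\dot\alpha-\lambda_0\alpha-y|\le C_1(|\alpha|+\eta)^3,\tag{12}$$

with $C_1$ independent of $A$. Define $\alpha_0>0$ by $54C_1\alpha_0^2=\operatorname{Re}\lambda_0$. At times when $y=0$ and $\eta/2\le|\alpha|\le\alpha_0$, Eq. (12) gives

$$\frac{d|\alpha|}{dt}\ge\tfrac12(\operatorname{Re}\lambda_0)|\alpha|.$$

This has two consequences.

(H1) In an unforced history, $|\alpha(0)|\ge\alpha_0/2$ implies $|\alpha(1)|>\alpha_0/2$.

(H2) Let the forcing be the kick $y(u)=\pm\eta e^{iu\operatorname{Im}\lambda_0}$ on $[0,1]$, and zero elsewhere, with $0<\eta\le\min\{\delta_0,\alpha_0\}$. Suppose the sign satisfies $\pm\operatorname{Re}\alpha(0)\ge0$. Then $|\alpha(T)|\ge\alpha_0$ for an integer $T=T(\eta,A)$.

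To check (H2), integrate (12) over $[0,1]$:

$$\alpha(1)=e^{\lambda_0}(\alpha(0)\pm\eta')+O\big(\beta^2(|\alpha(0)|+\eta)\big),\qquad \eta'=\eta\int_0^1e^{-u\operatorname{Re}\lambda_0}du.$$

For small $\delta_0$ we have $\eta'\ge3\eta/4$. The choice of sign gives $|\alpha(0)\pm\eta'|\ge\max\{|\alpha(0)|,\eta'\}$. So $|\alpha(1)|\ge\eta/2$ if $\beta$ was fixed small enough, and exponential growth does the rest.

*Step 4: the finite network.* We compare the exponential costs of leaving and entering the ordered region, in the manner of Freidlin and Wentzell [17].

Extend the network input $h$ by zero to negative times, and define $\alpha=\ell*h$. Fix $L$. By Lemmas 1(a) and 2(a), for large $t$ and $N$,

$$|h-JM_{-\infty}[h]-y|\le1/L\quad\text{on }[t-L,t+L],\tag{13}$$

outside an event of probability $e^{-\kappa(L)N}$. Consider any sequence of paths satisfying (13) with $L\to\infty$, shifted to $t=0$, whose forcing is zero or a fixed kick. By equicontinuity, a subsequence converges locally uniformly to a history, and $\alpha$ converges with it.

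Hence, by (H1), there is a finite $L$ for which (13) with $y=0$ excludes $|\alpha(t)|\ge\alpha_0/2>|\alpha(t+1)|$. So there is $\kappa_1>0$ with

$$\mathbb P\big(|\alpha(t)|\ge\alpha_0/2>|\alpha(t+1)|\big)\le e^{-\kappa_1N}.\tag{14}$$

Now choose $\eta$ as in (H2), so small that $\eta^2\le D\kappa_1$ and $\eta\|\ell\|_{L^1}\le\alpha_0/4$. Let $T$ be the corresponding integer.

By Girsanov's theorem there is a measure $\mathbb Q$, equal to $\mathbb P$ up to time $t$, under which each phase has the additional drift $\operatorname{Im}(ye^{-i\phi_j})$. Here $y$ is the kick on $[t,t+1]$, with its sign chosen from $\alpha(t)$. The density satisfies

$$\mathbb E\,(d\mathbb Q/d\mathbb P)^2\le e^{N\eta^2/(2D)}\le e^{\kappa_1N/2}.$$

Under $\mathbb Q$ we still have $\rho_j=1+O(\epsilon)$, and (6) holds with this $y$ up to a drift $O(\epsilon)$. The proof of Lemma 2 therefore applies, and so does (13).

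By (H2) and the same compactness argument, the kicked amplitude at time $t+T$ is at least $3\alpha_0/4$ with $\mathbb Q$-probability $1-o(1)$. Here $o(1)$ refers to $N\to\infty$ and is uniform in large $t$. Removing the direct contribution $\ell*y$ changes the amplitude by at most $\alpha_0/4$.

Return to $\alpha=\ell*(Jm)$, and put

$$p_t=\mathbb P(|\alpha(t)|<\alpha_0/2),\qquad E_t=\{|\alpha(t)|<\alpha_0/2\le|\alpha(t+T)|\}.$$

We have shown that $\mathbb Q(E_t)\ge p_t-o(1)$. The Cauchy–Schwarz inequality gives $\mathbb P(E_t)\ge e^{-\kappa_1N/2}\,\mathbb Q(E_t)^2$. Together with (14),

$$p_{t+T}-p_t\le Te^{-\kappa_1N}-e^{-\kappa_1N/2}\max\{p_t-o(1),0\}^2.$$

At fixed $N$, the time average of the left side is zero. So the upper time average of $p_t$ is at most $o(1)+\sqrt T\,e^{-\kappa_1N/4}$. It follows that $[|\alpha|^2]^-\ge\alpha_0^2/4$. Young's convolution inequality then gives

$$[|m|^2]^-\ge\frac{\alpha_0^2}{4A^2\|\ell\|_{L^1}^2}\ge C^{-1}(A-A_c).\qquad∎$$

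Finally, we allow quenched disorder in the interneuron network (8). Let $W_{jk}=1/N$, $y=0$ and $\epsilon\to0$. Let the $\omega_j$ be independent samples from $g$, and let the pairs $(\tau^{(1)}_{jk},\tau^{(2)}_{jk})$ be independent and identically distributed. Put $J=\mathbb EJ_{jk}$.

The entries $J_{jk}-J$ are independent, bounded and centered. Hoeffding's inequality on a net of the unit sphere bounds the operator norm of $(J_{jk}-J)/N$ by $C/\sqrt N$, except with probability $e^{-N}$. By the Borel–Cantelli lemma, (A3) holds almost surely. Theorem 3 therefore applies to almost every realization of the disorder, and the onset depends on the synaptic time constants only through the mean of (9).

In particular, with noise of any positive strength, $[|m|^2]^+=0$ from all initial phases whenever

$$\mathbb E\,\frac{\Omega^2\tau^{(1)}\tau^{(2)}-1}{\big(1+(\Omega\tau^{(1)})^2\big)\big(1+(\Omega\tau^{(2)})^2\big)}\le0.$$

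For a single time constant this condition is $\Omega\tau\le1$, the low-frequency breakdown described in [1]. When the expectation is positive, the noisy network first acquires lasting order as $A$ passes the value (10), and it does so continuously. No rotating cluster has been assumed.

Two questions remain open here. Our lower bound is proved only with noise and only near the threshold. Without noise, our infinite-time bound for finite networks requires $|\psi|\le\psi_*$, which for a single time constant means $\Omega\tau\gtrsim1.92$. At larger lags the noiseless result is the infinite-population statement, Theorem 3(c).

---

[1] T. Aonishi and M. Okada, *Dynamically coupled oscillators: cooperative behavior via dynamical interaction*, arXiv:cond-mat/0207506.

[2] H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).

[3] S. H. Strogatz and R. E. Mirollo, J. Stat. Phys. **63**, 613 (1991).

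[4] Y. Terada and Y. Y. Yamaguchi, *Linear response theory for coupled phase oscillators with general coupling functions*, arXiv:1907.10983. See also *A geometric perspective on synchronization onset in large ensembles of noisy inertial rotators*, arXiv:2612.08617.

[5] H. Chiba, Ergodic Theory Dynam. Systems **35**, 762 (2015).

[6] B. Fernandez, D. Gérard-Varet and G. Giacomin, *Landau damping in the Kuramoto model*, arXiv:1410.6006.

[7] H. Dietert, *Stability and bifurcation for the Kuramoto model*, arXiv:1411.3752.

[8] H. Dietert and B. Fernandez, *The mathematics of asymptotic stability in the Kuramoto model*, arXiv:1801.01309.

[9] O. E. Omel'chenko and M. Wolfrum, Phys. Rev. Lett. **109**, 164101 (2012).

[10] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[11] G. Zames, IEEE Trans. Automat. Control **11**, 228 (1966).

[12] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space* (North-Holland, 1970), Chap. I, Theorem 8.1.

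[13] T. Tao and C. Thiele, *Nonlinear Fourier analysis*, arXiv:1201.5129.

[14] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994); S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).

[15] D. Hinrichsen and A. J. Pritchard, *Mathematical Systems Theory I* (Springer, 2005).

[16] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations* (Cambridge University Press, 1990), Chap. 2, Theorem 4.1.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).
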